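# Performance Limits of Risk-Sensitive Tracking by Integrator Agents with Value Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Ny and Feron studied how many agents are needed to track a randomly moving evader at finite exponential quadratic cost. In their basic example, integrator agents in $\mathbb R^d$ measure the gradient of their tracking cost, and this number does not depend on $d$. We show that this property is lost, for all nonlinear controllers, when the agents measure only the value of that cost. Let $\epsilon$ be the intensity of the noise in the agents' dynamics. For one agent, the critical risk-sensitivity parameter is exactly $1/(d(1+\epsilon))$, which is $d$ times smaller than with perfect measurements. For $n$ agents and fixed $\epsilon>0$, it is of order $\min\{1,n/d\}$, and is asymptotic to $n/(d(1+\epsilon))$ as $n/d\to0$. The number of agents needed at a fixed risk parameter in $(0,1)$ then grows linearly with $d$. The impossibility results allow unlimited communication, while the matching controllers use none. If instead $\epsilon=0$ and the initial positions are known, two communicating agents suffice in every dimension.

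## 1. INTRODUCTION

The designer of a team of mobile sensors chooses both how many agents to deploy and what each of them measures. These choices interact, since a larger team may make up for a poorer instrument. Quantifying the exchange requires bounds that hold for all control laws.

Le Ny and Feron [1] studied the effect of team size in a linear exponential quadratic Gaussian tracking problem. The cost per agent is finite only below a critical value of the risk-sensitivity parameter. This value increases with the number of agents, so a given risk aversion calls for a minimum team size. Their motivating application is the tracking of rising air currents by aerial vehicles, and their measurements are linear, for instance the gradient of the quadratic cost. A vehicle in such a field may well sense only its local intensity. We ask how far their conclusions extend to this weaker sensor.

The resulting problem is one of dual control, because an agent must move in order to learn the evader's direction. The scalar case goes back to Alspach [2]. The closest result we know is due to Kjellqvist [3], who obtains $\ell_2$-gain less than 4 for a scalar discrete-time integrator with noiseless magnitude measurements. His method requires each measurement to be consistent with finitely many states, which fails with sensor noise or with a Euclidean norm in dimension $d\ge2$. Rantzer [4] solves a different minimax dual control problem exactly, with measured state and unknown system matrices. In static optimization, replacing gradients by function values is known to carry a dimension-dependent penalty [5]. We are not aware of an earlier determination of the risk-sensitive threshold for value measurements.

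Here we find this threshold exactly for one agent in the basic example of [1]. For teams with noisy dynamics we find its order, and its leading constant when the team is small compared with the dimension. The controller combines sinusoidal probing, as in extremum seeking [6], with Blackwell's approachability principle [7], implemented by exponential weights [8]. For the converse, the evader moves so that its distance reveals nothing about its direction. The exact constant comes from adapting the Möbius description of bicycle motion [9] to a frame of varying length.

Section 2 gives the model. Section 3 states the main theorem and constructs the controllers. Section 4 proves the limits on all controllers.

## 2. Basic Model

We use the integrator example of [1], with $Q=R=I_d$. The position of agent $i$ relative to the evader satisfies
$$
dx_i=u_i\,dt+d\beta_i,\qquad \beta_i=\sqrt\epsilon\,w_i-w_e,\qquad x_i(0)=0,\qquad i=1,\dots,n,
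$$
where $w=(w_e,w_1,\dots,w_n)$ consists of independent standard Brownian motions in $\mathbb R^d$. Symbols without an agent index denote stacked vectors, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. The covariance of $\beta$ per unit time is $(E_n+\epsilon I_n)\otimes I_d$, where $E_n$ is the matrix of ones. Its largest eigenvalue is $n+\epsilon$.

In [1], agent $i$ observes the gradient $x_i$ of its state cost, either exactly or in unit white noise. We replace this by the *value measurement*
$$
dy_i=\tfrac12|x_i|^2dt+dv_i,\qquad y_i(0)=0,
$$
where the $v_i$ are standard scalar Brownian motions, independent of each other and of $w$.

A *controller* is a progressively measurable map from continuous paths $y=(y_1,\dots,y_n)$ to locally square integrable paths $u$, for which the closed loop has a weak solution. It may be nonlinear and time-varying, and every agent may use all past measurements of the team.

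## 3. Risk-Sensitive Tracking

For $\theta>0$, the cost per agent is
$$
J=\limsup_{T\to\infty}\frac2{\theta T}\ln\mathbb E\,e^{\theta\mathcal C_T/2},\qquad \mathcal C_T=\frac1n\int_0^T(|x|^2+|u|^2)\,dt .
$$
Let $\theta_V^*(n)$ be the supremum of the $\theta$ for which some controller has $J<\infty$.

For comparison, when $\epsilon>0$ the critical values of [1] for perfect and for noisy gradient measurements are
$$
\theta^*(n)=\frac n{n+\epsilon},\qquad \theta_I^*(n)=\frac n{n+1+\epsilon}.
$$
Indeed, on an eigenspace of the noise covariance with eigenvalue $\omega$, the Riccati equations of [1] have solutions $X=(n(n-\theta\omega))^{-1/2}$ and $Y=(n\omega/(n-\theta))^{1/2}$. The coupling condition $\theta XY<1$ reduces to $\theta(1+\omega)<n$. Neither critical value involves $d$.

**Theorem 3.1.** *Let $d\ge1$. For every $\epsilon\ge0$,*
$$
\theta_V^*(1)=\frac1{d(1+\epsilon)}. \tag{1}
$$
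*For every $\epsilon>0$ and $n\ge1$,*
$$
\frac n{n-1+d(1+\epsilon)}\ \le\ \theta_V^*(n)\ \le\ \frac n{\max\{n+\epsilon,\ d\epsilon\}}, \tag{2}
$$
*and, with a constant $C_\epsilon$ depending only on $\epsilon$,*
$$
\theta_V^*(n)\le\frac n{d(1+\epsilon)}\Big(1+C_\epsilon\sqrt{n/d}\Big). \tag{3}
$$
*The value (1) and the lower bound in (2) are achieved without communication.*

*Remark.* Fix $\epsilon>0$. For $0<\theta<1$, let $n^*(\theta)$ be the least number of agents that can achieve finite cost. By (2),
$$
\theta\epsilon d\ \le\ n^*(\theta)\ \le\ 1+\frac{\theta(1+\epsilon)d}{1-\theta}.
$$
Together with (3), this gives $n^*(\theta)\sim\theta(1+\epsilon)d$ when $\theta\to0$ and $\theta d\to\infty$.

The remainder of this section constructs the controllers.

### 3.1 A game for the unknown direction

Over a short time, an agent's direction $\xi=x_i/|x_i|$ is nearly constant. If the agent applies a normalized velocity $a$ and sees its distance change at rate $z$, then the disturbance has supplied $z-\xi'a$. This suggests a repeated game.

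In each round the agent chooses $a\in\mathbb R^d$ and declares a *move* or a *probe*. It then sees an arbitrary $z\in\mathbb R$. Its loss against a unit vector $\xi$ is
$$
G(\xi)=\begin{cases}|a|^2+2z-\gamma_0(z-\xi'a)^2&\text{for a move},\\ |a|^2+1-\gamma_1(z-\xi'a)^2&\text{for a probe}.\end{cases}
$$

**Lemma 3.2.** *Suppose $\gamma_0,\gamma_1>0$ and $s:=1-1/\gamma_0-(d-1)/\gamma_1>0$. There are $M,c>0$ such that, for every sufficiently large $K$, some measurable strategy with $|a_k|\le M$ guarantees*
$$
\sum_{k=1}^KG_k(\xi)\le-cK
$$
*for all unit vectors $\xi$ and all $z_1,\dots,z_K$.*

*Proof.* Put $c=s/(6\gamma_0)$. We first show that, for $M$ large, every probability measure $\mu$ on the sphere admits an action with $|a|\le M$ and
$$
\sup_z\mathbb E_\mu G\le-3c. \tag{4}
$$
Let $m$ and $\Sigma$ be the mean and covariance of $\mu$. If some unit vector $e$ has $e'\Sigma e\ge1/\gamma_1+s/(2d)$, probe with $a=Me$. Then $\mathbb E_\mu G\le1-\gamma_1sM^2/(2d)$.

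Otherwise write $m=|m|e$ with $|e|=1$. Since $|m|^2+\operatorname{Tr}\Sigma=1$, we have $|m|^2+e'\Sigma e\ge1/\gamma_0+s/2$. A move with $a=-te$ gives
$$
\sup_z\mathbb E_\mu G=t^2(1-\gamma_0e'\Sigma e)-2t|m|+\frac1{\gamma_0}
\le\gamma_0\Big(t|m|-\frac1{\gamma_0}\Big)^2-\frac{\gamma_0st^2}2 .
$$
For $t=\min\{M,1/(\gamma_0|m|)\}$, this is at most $\max\{-3c,\ 1/\gamma_0-\gamma_0sM^2/2\}$. Hence (4) holds for large $M$.

Choose $z_0$ so that $|z|>z_0$ implies $G\le-3c$ for all $\xi$ and all actions with $|a|\le M$. Call a round *regular* if $|z|\le z_0$. In regular rounds, $|G|$ is bounded by a constant $B$, and $G$ is uniformly Lipschitz in $\xi$. Take a finite net $\mathcal N$ of the sphere so fine that replacing $\xi$ by its nearest net point changes these losses by at most $c$.

Give each net point the weight $\exp(\eta\sum G_l(\xi))$, where the sum runs over past regular rounds and $\eta=K^{-1/2}\le1/B$. Play the action (4) for the normalized weights. In a regular round the total weight is multiplied by
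$$
\mathbb E_\mu e^{\eta G}\le e^{-3c\eta+\eta^2B^2}.
$$
If there are $K'$ regular rounds, each net point therefore has total loss at most $-3cK'+\sqrt K(B^2+\ln|\mathcal N|)$ in those rounds. Adding the other rounds and the approximation error gives $-2cK+O(\sqrt K)$ for every $\xi$. ∎

### 3.2 A controller without communication

The agents will probe at different frequencies. The evader's noise then affects their probes independently, although it is common to all of them.

**Proposition 3.3.** *Let $\epsilon\ge0$ and $0<\theta<n/(n-1+d(1+\epsilon))$. There is a controller with $J<\infty$ in which $u_i$ depends only on $y_i$.*

*Proof.* Choose $p>1$ so that $p\theta$ still satisfies the hypothesis, and set
$$
\gamma_0=\frac n{p\theta(n+\epsilon)},\qquad\gamma_1=\frac n{p\theta(1+\epsilon)}.
$$
Lemma 3.2 applies and gives $M$ and $c$. Let $\alpha>0$ be a small constant, specified at the end independently of $K$ and $h$. Fix $K$ as in the lemma with $cK\ge2+2M+1/\alpha$, and put $X=\sqrt{K+1}$. The step $h>0$ is chosen last. Constants in $O(\cdot)$ do not depend on $h$, the state or the noise.

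*The controller.* Let $\varphi_i(t)=\sqrt2\sin(2\pi it)$ on $[0,1]$ for $i\ge1$. Choose a smooth $\varphi_0$, symmetric about $1/2$ and zero at both ends, with $\|\varphi_0\|_2=1$ and $\|\varphi_0-1\|_2\le1/K$. These functions are orthonormal.

Divide time into epochs of length $\tau=(K+1)h$. Within an epoch, measure $t,\beta,v,y$ from its start. Let $\varphi_{jk}(t)=\varphi_j(t/h-k)$ on the slot $[kh,(k+1)h]$, and zero elsewhere. Fix agent $i$ and drop its index.

In slot 0 the agent rests and computes $\hat r^2=2\max\{y(h),0\}/h$. If $\hat r=0$, it rests throughout the epoch. Otherwise it plays a new $K$-round game. In slot $k$, with $j=0$ for a move and $j=i$ for a probe, it applies the control and records the response
$$
u=X\hat r\,a_k\varphi_{jk},\qquad z_k=-\frac1{X\hat r^2h}\int\dot\varphi_{jk}\,dy .
$$
The integral is defined pathwise by integration by parts. The closed loop is solved slot by slot.

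*A pathwise inequality.* Write the state at the start of the epoch as $x(0)=r\xi$, with $r\ge0$ and $|\xi|=1$. Define
$$
A_{jk}=h^{-1/2}\!\int\varphi_{jk}\,d\beta,\qquad D=h^{-1/2}\beta(\tau)-\sum_{k=1}^KA_{0k},
$$
$$
N=\tau^{-1/2}\sup_{[0,\tau]}|\beta|,\qquad V=\sup_{[0,\tau]}|v|,
$$
$$
\Phi=\int_0^\tau(|x|^2+|u|^2)\,dt+X(|x(\tau)|^2-r^2).
$$
We claim that, for small $h$, there is a constant $C'$ independent of the state and noise such that
$$
\Phi\le\sum_{k=1}^K\big(\gamma_0|A_{0k}|^2+\gamma_1|A_{ik}|^2\big)+\alpha(|D|^2+N^2)+C'V. \tag{5}
$$

Put $\Delta=x-x(0)$ and $U=\int_0^\tau|u|^2dt$. We always have
$$
\hat r^2\le(r+\sqrt\tau N)^2+2V/h,\qquad U\le M^2X^2\hat r^2\tau,\qquad\sup|\Delta|\le\sqrt\tau(\sqrt U+N).
$$
By Young's inequality, for small $h$,
$$
\Phi\le2\tau r^2+U+2Xr\sup|\Delta|+(2\tau+X)\sup|\Delta|^2\le C_1(hr^2+V)+\tfrac\alpha2N^2,
$$
with $C_1$ independent of $h$. This proves (5), with $C'=C_1(1+h^{-2})$, if $C_1hr^2\le\alpha N^2/2$ or $h^3r^2\le V$.

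In the remaining case, $r>0$, $\sup|\beta|=O(hr)$ and $V<h^3r^2$. Consequently $\hat r=r(1+O(h))$ and $\sup|\Delta|=O(hr)$. Set $\Lambda=Xr\sqrt h$ and $\delta_{jk}=\xi'A_{jk}/\Lambda$, which is $O(1)$ by integration by parts. Since
$$
dy=(\tfrac12r^2+r\xi'\Delta+\tfrac12|\Delta|^2)\,dt+dv,
$$
we have $-\int\dot\varphi_{jk}\,dy=r\xi'\int\varphi_{jk}\,d\Delta+O(h^2r^2)$. Thus, for the waveform $j$ used in slot $k$,
$$
z_k=\xi'a_k+\delta_{jk}+O(h). \tag{6}
$$
Now expand $\Phi$, using $\int\varphi_i=0$ and $|\int\varphi_0-1|\le1/K$:
$$
\Phi\le\Lambda^2\Big[1+2M+O(h)+\sum_{k=1}^K\big(|a_k|^2+2\xi'a_k\mathbf 1_{\{k\text{ is a move}\}}+2\delta_{0k}\big)\Big]+2\Lambda\xi'D .
$$
By (6), the $k$th summand is at most $G_k(\xi)+\gamma_0\delta_{0k}^2+\gamma_1\delta_{ik}^2+O(h)$. For probes this uses $2\delta_{0k}\le1+\gamma_0\delta_{0k}^2$, which holds because $\gamma_0>1$. Also $2\Lambda\xi'D\le\Lambda^2/\alpha+\alpha|D|^2$. By Lemma 3.2, $\Phi$ exceeds the right side of (5) by at most
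$$
\Lambda^2\big(1+2M+1/\alpha-cK+O(h)\big).
$$
This is negative for small $h$, so (5) holds.

*Exponential moments.* Sum the right side of (5) over the agents and multiply by $\theta/(2n)$. Write the result as $S_1+S_2$, where $S_1$ collects the terms in $A$, and restore the agent index as a superscript.

The stacked vector $(A^i_{0k})_{i\le n}$ has covariance at most $(n+\epsilon)I$, and $A^i_{ik}$ has covariance $(1+\epsilon)I$. All these blocks are independent, by orthogonality of the waveforms. Hence $2pS_1$ is dominated by a chi-squared variable, and $\mathbb Ee^{\sqrt pS_1}<\infty$.

The law of $N$ does not depend on $K$ or $h$, and has Gaussian tails. The Gaussian vector $D$ has covariance at most $2(1+\epsilon)I$. The variables $V$ are independent of these and have all exponential moments. We can therefore choose $\alpha$, independently of $K$ and $h$, so that $\mathbb Ee^{qS_2}<\infty$ for the exponent $q$ conjugate to $\sqrt p$. Hölder's inequality gives $\mathbb Ee^{S_1+S_2}<\infty$.

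The variables $S_1+S_2$ of different epochs are independent and identically distributed, and the terms $X|x|^2$ in $\Phi$ telescope. It follows that $J\le\frac2{\theta\tau}\ln\mathbb Ee^{S_1+S_2}<\infty$. ∎

### 3.3 Agents with no dynamics noise

When $\epsilon=0$, the agents know their positions relative to each other. Two of them can then form a linear measurement, as in two-point gradient estimation [5]. The assumption $\epsilon>0$ is thus necessary for the linear growth of the team size.

**Proposition 3.4.** *If $\epsilon=0$ and $n\ge2$, finite cost is achievable for every $\theta\in(0,1)$ and every $d$.*

*Proof.* Fix $1<\gamma<1/\theta$ and $X>0$ with $X^2(1-1/\gamma)=3$. Use epochs of small length $\tau$, and put $h=\tau^2$ and $\psi=(\varphi_1,\dots,\varphi_d)'$. Let $s(t)=h^{-1}\psi(t/h)$ on $[0,h]$, and $s=0$ in the rest of the epoch.

Agents 1 and 2 apply $\bar u\pm\dot s$, and all others apply $\bar u$. Their relative positions are $\bar x\pm s$ and $\bar x$, where $d\bar x=\bar u\,dt-dw_e$. The running cost is $|\bar x|^2+|\bar u|^2$ plus a bounded deterministic term.

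Take $\bar u=0$ on $[0,h]$. Since $d(y_1-y_2)=2s'\bar x\,dt+d(v_1-v_2)$,
$$
\hat x:=\frac12\int_0^h\psi(t/h)\,d(y_1-y_2)=\bar x(0)+\tilde x,
$$
where $\tilde x$ is centered Gaussian with covariance $O(\tau^2)$ and depends only on the noise in this epoch. Take $\bar u=-X\hat x$ on $[h,\tau]$.

Put $r=|\bar x(0)|$ and $N=\tau^{-1/2}\sup|w_e|+|\tilde x|/\tau$. Defining $\Phi$ as above for $(\bar x,\bar u)$ and expanding gives, for small $\tau$,
$$
\Phi\le(2-X^2+O(\tau))\tau r^2+2Xr|w_e(\tau)|+O(\tau)N^2\le\gamma\frac{|w_e(\tau)|^2}\tau+O(\tau)N^2 .
$$
The variable $N$ has Gaussian tails uniformly in $\tau$, and $\theta\gamma<1$. For small $\tau$, Hölder's inequality and telescoping conclude the proof as before. ∎

## 4. Performance Analysis

We now prove the upper bounds in Theorem 3.1. We first reduce them to a problem without Brownian noise.

### 4.1 Concealing the direction

A *concealment scheme of price $\lambda>0$* consists of a random element $\zeta$ and a measurable causal rule. Given $\zeta$ and a locally square integrable path $u$, the rule produces paths $\bar x=(\bar x_1,\dots,\bar x_n)$ and $f=(f_e,f_1,\dots,f_n)$. For each fixed $u$ we require:

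- **(a)** Almost surely, $\bar x$ is absolutely continuous and $\dot{\bar x}_i=u_i+\sqrt\epsilon f_i-f_e$.
- **(b)** The distances $r_i=|\bar x_i|$ do not depend on $\zeta$, and $1\le|r(t)|\le C(1+\int_0^t|u|)$, with $C$ independent of $u$ and $t$.
- **(c)** $\mathbb E|f(t)|^2\le\lambda|u(t)|^2$ for almost every $t$.

Condition (b) will keep the controls independent of $\zeta$ even in closed loop.

**Proposition 4.1.** *Suppose $\epsilon>0$ or $n=1$. If there is a concealment scheme of price $\lambda$, then every controller has $J=\infty$ for $\theta>n\lambda$.*

*Proof.* Fix a controller, and let $\Lambda,T>1$. Apply the scheme from time 1 onward to $u/\Lambda$, and multiply its output by $\Lambda$. Then (a) and (c) still hold, $|r|\ge\Lambda$, and $\bar x(1)$ depends only on $\zeta$.

On $[0,1]$, set $\bar x(t)=t\bar x(1)$ and let $f$ be the least-norm solution of (a). It exists because $\epsilon>0$ or $n=1$, and it satisfies $|f|^2\le C(\Lambda^2+|u|^2)$.

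Set $m_i=0$ before time 1 and $m_i=r_i^2/2$ afterward. By (b), $m$ is a causal function of $y$ alone. Define a stopping time $\sigma\le T$ of $y$ by
$$
\int_0^\sigma(\Lambda^2+|u|^2)\,dt=\Lambda^2T .
$$
The process $m$ is bounded up to $\sigma$. By Girsanov's theorem, there is a law $\mathbb Q$ with three independent components $\zeta,y,o$ satisfying
$$
dy=m\mathbf 1_{\{t\le\sigma\}}dt+d\tilde v,\qquad do=-\kappa o\,dt+d\tilde w,\qquad o(0)=0,
$$
where $\tilde v,\tilde w$ are standard Brownian motions and $\kappa=(1+\epsilon)/(2\lambda)$. Put $w=o+\int f\,dt$. The state is then $x_i=\bar x_i+b_i$, where $b_i=\sqrt\epsilon o_i-o_e$ is centered Gaussian with covariance at most $\lambda I$.

Given $\zeta$, the pair $(w,y)$ has drift $(f-\kappa o,m)$ up to $\sigma$. Under the true law $\mathbb P$ it has drift $(0,(\frac12|x_i|^2)_i)$, which is locally square integrable on every path. By the density formula for processes of diffusion type [10, Ch. 7], the relative entropy $H$ up to $\sigma$ is half the expected integral of the squared difference of the drifts.

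Apply the inequality $\ln\mathbb E_{\mathbb P}e^F\ge\mathbb E_{\mathbb Q}F-H(\mathbb Q\,|\,\mathbb P)$ conditionally on $\zeta$, and average. Since $\mathcal C_T\ge\mathcal C_\sigma$,
$$
2\ln\mathbb Ee^{\theta\mathcal C_T/2}\ge\mathbb E_{\mathbb Q}\int_0^\sigma\Big[\frac\theta n(|x|^2+|u|^2)-|f-\kappa o|^2-\sum_i\big(\tfrac12|x_i|^2-m_i\big)^2\Big]dt. \tag{7}
$$
All terms on the right are integrable, by the definition of $\sigma$.

Condition on $y$, and put $c=\theta/n-\lambda>0$. For $t\ge1$ we have $\frac12|x_i|^2-m_i=\bar x_i'b_i+\frac12|b_i|^2$, whose conditional mean square is at most $\lambda r_i^2+C$. The terms linear in $o$ have mean zero. By (c), the conditional mean of the integrand in (7) is at least
$$
c(|r|^2+|u|^2)-C_0\ge c(\Lambda^2+|u|^2)-C_0,
$$
with $C_0$ independent of $\Lambda$ and $T$. For $t<1$, the last expression remains a lower bound after subtracting $C_\Lambda(1+|u|^2)$, with $C_\Lambda$ independent of $T$. Hence
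$$
2\ln\mathbb Ee^{\theta\mathcal C_T/2}\ge(c\Lambda^2-C_0)T-C_\Lambda\Big(1+\mathbb E_{\mathbb Q}\min\Big\{\int_0^1|u|^2dt,\ \Lambda^2T\Big\}\Big).
$$
On $[0,1]$, $y$ is a Brownian motion under $\mathbb Q$ for every $T$. The last expectation is therefore $o(T)$ by dominated convergence. Thus $\theta J\ge c\Lambda^2-C_0$ for every $\Lambda$. ∎

### 4.2 The exact price for one agent

An evader could hide its direction by keeping its distance constant, moving like the rear wheel of a bicycle. For a uniformly distributed direction, this costs $|u|^2/d$ on average. However, a long straight run by the pursuer aligns the direction with $u$, and the cost rises to $|u|^2$. Letting the distance vary removes this loss.

**Proposition 4.2.** *There is a random causal rule assigning to each locally square integrable $u:[0,\infty)\to\mathbb R^d$ an absolutely continuous path $\bar x$, such that $r=|\bar x|$ is nonrandom and*
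$$
1\le r(t)\le1+\int_0^t|u|,\qquad\mathbb E|\dot{\bar x}-u|^2\le\frac{|u|^2}d\quad\text{a.e.}
$$

*Proof.* For $d=1$, take $\bar x\equiv1$. For $d\ge2$, let $\zeta$ be uniform on the unit sphere. A coordinate of $\zeta$ has the law of $\tanh Z$, where $Z$ has density proportional to $(\cosh z)^{1-d}$. For $\rho\ge0$, put
$$
\phi(\rho)=\mathbb E\tanh(\rho+Z)\in[0,1).
$$

For $L$ in the Lorentz group $SO^+(1,d)$, write its first column as $(\cosh\rho,\ e\sinh\rho)$, with $\rho\ge0$ and $|e|=1$. Set $r=\exp\int_0^\rho\phi$. This is a locally Lipschitz function on the group, and $r\ge1$. The equation
$$
\dot L=\frac1r\begin{pmatrix}0&u'\\u&0\end{pmatrix}L,\qquad L(0)=I,
$$
therefore has a unique global solution, which does not involve $\zeta$. For constant $r$, this is the linear form of the bicycle equation used in [9].

Let $(p_0,p)=L(1,\zeta)$, $\xi=p/p_0$ and $\bar x=r\xi$. Since $L$ preserves the forward light cone, $|\xi|=1$. Differentiation gives
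$$
r\dot\xi=u-(\xi'u)\xi .
$$
The matrix $L$ is a rotation followed by a boost of rapidity $\rho$ along $e$. Hence $e'\xi$ has the law of $\tanh(\rho+Z)$, and the law of $\xi$ is invariant under orthogonal maps fixing $e$. In particular $\mathbb E\xi=\phi(\rho)e$.

Where $\rho>0$, the equation for $L$ gives $\dot\rho=e'u/r$. Since $\phi(0)=0$, it follows that $\dot r=(\mathbb E\xi)'u$ almost everywhere. This proves the upper bound on $r$, and shows that
$$
\dot{\bar x}-u=-\big((\xi-\mathbb E\xi)'u\big)\xi .
$$
It remains to prove $\operatorname{Cov}(\xi)\preceq I/d$. Equality holds at $\rho=0$, so it suffices to show that the variances along and across $e$ are largest there.

We use the one-dimensional case of Anderson's inequality [11]. If $F$ and a probability density $g$ are nonnegative, even and nonincreasing on $[0,\infty)$, then $\int F(s+a)g(s)\,ds$ is largest at $a=0$.

The variance in a direction perpendicular to $e$ is $\mathbb E\cosh^{-2}(\rho+Z)/(d-1)$, to which this applies directly. For the direction $e$, let $Z_1,Z_2$ be independent copies of $Z$, and put $S=Z_1+Z_2$ and $D=Z_1-Z_2$. Then
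$$
\operatorname{Var}\tanh(\rho+Z)=\frac12\mathbb E\big(\tanh(\rho+Z_1)-\tanh(\rho+Z_2)\big)^2
=\mathbb E\frac{2\sinh^2D}{(\cosh(2\rho+S)+\cosh D)^2}.
$$
Given $D$, the density of $S$ is proportional to $(\cosh S+\cosh D)^{1-d}$. The inequality therefore applies conditionally on $D$. ∎

*Proof of (1) and (2).* Proposition 3.3 gives the lower bounds. For the upper bounds we apply Proposition 4.1 to three schemes.

For $n=1$, use Proposition 4.2 and set $(f_e,f_1)=(-1,\sqrt\epsilon)\otimes(\dot{\bar x}-u)/(1+\epsilon)$. The price is $1/(d(1+\epsilon))$.

For $\epsilon>0$, apply Proposition 4.2 to each agent, with $f_e=0$ and $f_i=(\dot{\bar x}_i-u_i)/\sqrt\epsilon$. The price is $1/(d\epsilon)$.

Finally, let $\bar u=\frac1n\sum u_i$, fix a unit vector $e$, and take
$$
\bar x_i=e+\int(u_i-\bar u)\,dt,\qquad f_e=\frac{n\bar u}{n+\epsilon},\qquad f_i=-\frac{\sqrt\epsilon\,\bar u}{n+\epsilon}.
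$$
This deterministic scheme has price $1/(n+\epsilon)$. ∎

### 4.3 Teams in high dimension

The bound $n/(d\epsilon)$ uses only the agents' own disturbances. When $n$ is small compared with $d$, the evader can also deceive all the agents at once, along nearly orthogonal directions.

**Proposition 4.3.** *If $\epsilon>0$, $d\ge5$ and $n\le d$, there is a concealment scheme of price*
$$
\frac{1+C_\epsilon\sqrt{n/d}}{d(1+\epsilon)}.
$$

*Proof. Construction.* Let $\Pi$ be the projection onto the centered ball of radius $\ell=5(1+\epsilon)/\epsilon$. Put
$$
q_i=\int_0^tu_i,\qquad\rho_i^2=1+|q_i|^2,\qquad g_i=\frac{\Pi q_i}{1+\epsilon},\qquad k_i=\frac{q_i-g_i}{\rho_i^2}.
$$
Almost everywhere,
$$
|g_i|\le\ell,\qquad|\dot g_i|\le\frac{|u_i|}{1+\epsilon},\qquad|k_i|\le\frac1{\rho_i},\qquad|\dot k_i|\le\frac{4|u_i|}{\rho_i^2}. \tag{8}
$$
Choose $\zeta_i$ uniformly from $\{\pm d^{-1/2}\}^d$ and $\eta_i$ uniformly from the centered ball of radius $1/d$, all independently. With $M_j=\zeta_j\zeta_j'-I/d$, define
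$$
\bar w=\sum_jM_jg_j,\qquad z_i=q_i+\zeta_i+\eta_i-\bar w,
$$
$$
r_i^2=\rho_i^2+\mathbb E|\bar w|^2,\qquad\bar x_i=r_i\frac{z_i}{|z_i|}.
$$
A locally rectifiable curve has zero volume, so the shift $\eta_i$ ensures that almost surely $z_i$ never vanishes. Taking $f_e=\dot{\bar w}$ and $\sqrt\epsilon f_i=\dot{\bar x}_i-\dot z_i$ gives (a) and (b). We verify (c) at a fixed time.

*Moment estimates.* Set
$$
\nu=\sqrt{n/d},\qquad\delta=\nu/\sqrt d\ge1/d,\qquad U_i=|u_i|+|u|/\sqrt n,
$$
so that $\sum U_i^2\le4|u|^2$. In this proof, $Y=O(a)$ means $\|Y\|_{L^p}\le C_{p,\epsilon}\,a$ for every finite $p$. Such bounds multiply, by Hölder's inequality. For polynomials of bounded degree $m$ in independent signs it suffices to check $p=2$, since $\|Y\|_p\le(p-1)^{m/2}\|Y\|_2$ for $p\ge2$ [12, Ch. 9]. This extends to vectors by Minkowski's inequality.

The $M_j$ are independent and centered. For fixed vectors $a,b$, direct calculation gives
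$$
\mathbb EM_j^2=(d^{-1}-d^{-2})I,\qquad\mathbb E(a'M_jb)^2\le\frac{2|a|^2|b|^2}{d^2}.
$$
Consequently
$$
\bar w=O(\nu),\quad\dot{\bar w}=O(\nu U_i),\quad a'\bar w=O(\delta|a|),\quad a'\dot{\bar w}=O(\delta|a|U_i). \tag{9}
$$
These estimates also hold with the term $j=i$ omitted from $\bar w$, and in that case we may take $a=\zeta_i$. Furthermore,
$$
|\bar w|^2-\mathbb E|\bar w|^2=\Big(1-\frac2d\Big)\sum_jg_j'M_jg_j+2\sum_{j<l}g_j'M_jM_lg_l .
$$
The summands are orthogonal, as are their time derivatives, and $\mathbb E(a'M_jM_lb)^2\le2|a|^2|b|^2/d^3$ for $j\ne l$. This expression is therefore $O(\delta)$, with derivative $O(\delta U_i)$. The mean $\mathbb E|\bar w|^2$ is $O(\nu^2)$, with derivative $O(\nu^2U_i)$.

Write $|z_i|^2=r_i^2(1+2s_i)$. Then $r_i^2s_i=\zeta_i'(q_i-g_i)+R_i$, where
$$
R_i=\zeta_i'(g_i-\bar w)-q_i'\bar w+\tfrac12(|\bar w|^2-\mathbb E|\bar w|^2)+\eta_i'(q_i+\zeta_i-\bar w)+\tfrac12|\eta_i|^2 .
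$$
Since $\zeta_i'M_ig_i=(1-1/d)\zeta_i'g_i$, the preceding estimates give $R_i=O(\rho_i\delta)$ and $\dot R_i=O(\rho_i\delta U_i)$. Also $\dot r_i=O(U_i)$, and $\rho_i^2/r_i^2=1+O(\nu^2)$ has derivative $O(\nu^2U_i)$. Using (8) and $\zeta_i'a=O(|a|/\sqrt d)$, we obtain
$$
s_i=\zeta_i'k_i+O(\delta/\rho_i),\qquad\dot s_i=\zeta_i'\dot k_i+O(\delta U_i/\rho_i). \tag{10}
$$

We have $\bar x_i-z_i=((1+2s_i)^{-1/2}-1)z_i$. On the event $|s_i|\le1/4$, differentiation and (8)–(10) give
$$
\sqrt\epsilon f_i=-(\zeta_i'\dot k_i)(q_i+\zeta_i)-(\zeta_i'k_i)u_i+O(\delta U_i). \tag{11}
$$

The complementary event has probability at most $C(\rho_i\sqrt d)^{-16}$, by (10). For every $a$ we have $\mathbb E|a+\eta_i|^{-4}\le\mathbb E|\eta_i|^{-4}\le5d^4$. Since $\dot z_i$ does not involve $\eta_i$ and $|\dot{\bar x}_i|\le|\dot r_i|+r_i|\dot z_i|/|z_i|$, it follows that $\|f_i\|_4\le C\rho_i\,d\,U_i$. By Hölder's inequality, the $L^2$ norm of $f_i$ on this event is at most $CU_i/d\le C\delta U_i$.

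*The leading term.* Drop the index $i$. Odd moments of $\zeta$ vanish, so the leading term of (11) has mean square $B/d$, where
$$
B=\rho^2|\dot k|^2+2(q'u)(k'\dot k)+|u|^2|k|^2 .
$$
Almost everywhere on $\{|q|\le\ell\}$, we may differentiate $k=\frac\epsilon{1+\epsilon}q/\rho^2$ to get
$$
B=\frac{\epsilon^2}{(1+\epsilon)^2}\cdot\frac{(1+2|q|^2)|u|^2-2(q'u)^2}{\rho^4}\le\frac{\epsilon^2|u|^2}{(1+\epsilon)^2}.
$$
On $\{|q|>\ell\}$, (8) gives $B\le25|u|^2/\ell^2$, which is the same bound. Finally,
$$
\mathbb E|f_e|^2\le\frac1d\sum_i|\dot g_i|^2\le\frac{|u|^2}{d(1+\epsilon)^2}.
$$
Adding these contributions and applying the triangle inequality to the errors yields
$$
\|f\|_2\le\frac{|u|}{\sqrt{d(1+\epsilon)}}+C\delta|u|,
$$
where $C$ depends only on $\epsilon$. Squaring proves the proposition. ∎

Propositions 4.1 and 4.3 prove (3) when $d\ge5$ and $n\le d$. Otherwise $\sqrt{n/d}\ge1/2$, and (3) follows from (2) once $C_\epsilon\ge2/\epsilon$. This completes the proof of Theorem 3.1.

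## 5. CONCLUSION

The dimension-free team size in the integrator example of Le Ny and Feron does not extend to value measurements. One agent loses exactly a factor $d$ in tolerable risk aversion compared with perfect measurements. With noisy dynamics, a team of size proportional to $d$ is necessary and sufficient at any fixed $\theta\in(0,1)$. Communication leaves the leading term of the critical value unchanged when $n=o(d)$.

Three questions remain open: the exact critical value when $n,d\ge2$ and $\epsilon>0$, its behavior as $\epsilon\to0$, where our bounds are not uniform, and the extension to anisotropic costs and general linear dynamics.

## References

[1] J. Le Ny and E. Feron, "Performance evaluation of a multi-agent risk-sensitive tracking system," arXiv:0707.3852, 2007.

[2] D. Alspach, "Dual control based on approximate a posteriori density functions," *IEEE Trans. Automatic Control*, vol. 17, pp. 689–693, 1972.

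[3] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156, 2023.

[4] A. Rantzer, "On minimax optimal dual control for fully actuated systems," arXiv:2511.22753, 2025.

[5] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono, "Optimal rates for zero-order convex optimization: the power of two function evaluations," *IEEE Trans. Information Theory*, vol. 61, 2015.

[6] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[7] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[8] Y. Freund and R. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, vol. 29, 1999.

[9] M. Levi and S. Tabachnikov, "On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture and oscillation of unicycle tracks," arXiv:0801.4396, 2008. The planar Möbius property is due to R. Foote (1998).

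[10] R. Liptser and A. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[11] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
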